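# LABEL NOISE WITH SLOWLY DECAYING STEPS GIVES EXACT RECOVERY IN NARROW LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study label-noise SGD on two-layer linear networks for Gaussian matrix sensing. For decreasing step sizes whose squares are not summable, we prove that the iterates converge exactly to the rank-$r$ target from almost every initialization, whereas gradient descent from large initialization does not. The result holds down to the sample threshold of nuclear-norm minimization, and at that sample size a width of order $r$ suffices. The earlier separation gave approximate recovery at a chosen time, for width at least the sum of the two dimensions. We also show that the sample threshold, the order of the width, and the critical decay exponent $1/2$ cannot be improved.

## 1 INTRODUCTION

An over-parameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. The noise in stochastic gradient descent (SGD) takes part in this decision. If the labels are perturbed afresh at every step, the iterates keep moving after the data are fitted, and they drift toward flatter solutions (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).

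Stéphanovitch & Stromme (2026) turned this mechanism into a statistical separation. They train a factorization $M=UV^{\mathsf T}\in\mathbb R^{d_1\times d_2}$ on $Cr(d_1+d_2)$ Gaussian measurements of a rank-$r$ matrix. Gradient descent from large initialization misses the target, while label-noise SGD comes within any prescribed distance of it. Their step size and running time depend on that distance, and their constant $C$ is unspecified. Their network also has width at least $d_1+d_2$, so it has more parameters than the matrix has entries. This leads to the following question:

*How many samples, how much width, and which step sizes does noise need to find the target exactly?*

The width assumption is central to the existing proof. It ensures that every direction is present in the factors, including the one that leads away from a wrong critical point. A narrow network has no such guarantee. Nor does label noise obviously help, since to leading order it has no component along the set of exact fits. The goal of this work is to answer the question despite this obstacle.

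### 1.1 MAIN CONTRIBUTIONS

Let $n_\star$ be the number of Gaussian measurements at which nuclear-norm minimization starts to succeed. It is at most $3r(d_1+d_2-r)+1$.

**Theorem 1 (informal).** *Take $n\ge(1+\beta)n_\star$ Gaussian measurements and a two-layer network with at least $C_\beta n$ parameters. Run label-noise SGD with small decreasing steps satisfying $\sum_k\eta_k^2=\infty$, from a random initialization of any scale. With high probability, $U_kV_k^{\mathsf T}$ converges to the target. From large initialization, gradient descent fails, and so does label-noise SGD when $\sum_k\eta_k^2$ is small.*

This improves the earlier theorem in three ways.

- **Width.** At $n\asymp n_\star$, the required width drops from $d_1+d_2$ to $O(r)$. With fewer than $n$ parameters, no separation of this kind exists.
- **Accuracy.** A single run converges exactly, with no target accuracy and no stopping time. For $\eta_k=\eta(k+1)^{-a}$ with $\eta$ small, recovery from large initialization holds for $0<a\le1/2$. It fails throughout the classical Robbins–Monro range $1/2<a\le1$.
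- **Samples.** The unspecified constant is replaced by the exact convex threshold, below which the guarantee is false.

Like the earlier theorem, ours gives no convergence rate.

### 1.2 RELATED WORK

**Noise and implicit regularization.** The closest work is Stéphanovitch & Stromme (2026). We take from it the setting, the use of transversality to show that wrong interpolators are regular, and the observation that full row rank exposes an unstable direction. Sparse recovery by label noise in diagonal networks was proved by HaoChen et al. (2021) and Li et al. (2022). The latter describe the drift through the endpoint map of gradient flow, which requires a smooth manifold of minima. Damian et al. (2021) avoid that requirement and reach approximate stationary points with a constant step. Our descent estimate adapts their method of successive reference points and their use of the Łojasiewicz inequality.

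**Flatness and low-rank recovery.** Ding et al. (2024) and Gatmiry et al. (2023) relate the Hessian trace to a weighted nuclear norm. The threshold $n_\star$ comes from Chandrasekaran et al. (2012) and Amelunxen et al. (2014). For factorized problems, dimension counting excludes spurious minima at width of order $\sqrt n$ (Boumal et al., 2016). McRae & Zhang (2026) treat the factorized matrix LASSO under a restricted isometry condition whose order grows with the width.

**Avoidance of saddle points.** Classical results for stochastic approximation assume noise in the unstable direction (Pemantle, 1990; Mertikopoulos et al., 2020). Results for deterministic methods rely on random initialization instead (Lee et al., 2019; Panageas et al., 2019). Neither applies directly here. Our saddles are global minima of the training loss, and they are unstable only for a drift of order $\eta_k^2$. We develop a stochastic version of the invariant-cone argument for this situation.

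## 2 SLOWLY DECAYING STEPS RECOVER THE TARGET EXACTLY

### 2.1 THE MODEL AND THE TRAINING DYNAMICS

**Measurements.** Fix $M_\star\in\mathbb R^{d_1\times d_2}$ of rank $r\ge1$, where $d_1\ge d_2$ without loss of generality. We observe $y=\mathcal A(M_\star)$. Here $[\mathcal A(M)]_i=\langle A_i,M\rangle$, and $A_1,\dots,A_n$ have independent standard Gaussian entries. We write $|\cdot|$ for the Euclidean and Frobenius norms.

Let $\mathcal D$ be the closed cone of descent directions of the nuclear norm $\|\cdot\|_*$ at $M_\star$. Define its statistical dimension
$$n_\star=\mathbb E\,|\Pi_{\mathcal D}G|^2,$$
where $G$ is a standard Gaussian matrix and $\Pi_{\mathcal D}$ is the projection onto $\mathcal D$.

**Factorized model.** For $W=\binom UV\in\mathbb R^{(d_1+d_2)\times m}$, set
$$M(W)=UV^{\mathsf T},\qquad g(W)=n^{-1/2}\big(\mathcal A(UV^{\mathsf T})-y\big),\qquad L(W)=\tfrac12|g(W)|^2 .$$

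**Label-noise SGD.** Draw $i_k\in\{1,\dots,n\}$ and $\xi_k\in\{-\sigma,\sigma\}$ uniformly and independently, and update
$$W_{k+1}=W_k-\eta_k\nabla\ell_{i_k,\xi_k}(W_k),\qquad \ell_{i,\xi}(W)=\tfrac12\big(\langle A_i,M(W)\rangle-y_i-\xi\big)^2.\tag{1}$$
Write $M_k=M(W_k)$. Fix any integer $q\ge2$. A schedule is *admissible* if it is positive and nonincreasing, with
$$\sum_k\eta_k=\infty,\qquad s_q:=\sum_k\eta_k^q<\infty .$$
Every schedule $\eta(k+1)^{-a}$ with $0<a\le1$ is admissible for some $q$. Decay is needed for exact convergence, because at a constant step the noise keeps moving $M_k$.

**Large initialization.** Suppose $2n\le d_1d_2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the map $\mathcal G_0(N)=U_0U_0^{\mathsf T}N+NV_0V_0^{\mathsf T}$, and put
$$\alpha^2=\lambda_{2n},\qquad\kappa=\lambda_1/\lambda_{2n},\qquad\Delta_0=|M_0-M_\star|.$$
We call $W_0$ *large* if $\alpha^2\ge C_0\kappa^{3/2}\Delta_0>0$, where $C_0$ is a sufficiently large numerical constant.

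### 2.2 THE SHARP SEPARATION THEOREM

**Theorem 1.** *For every $\beta\in(0,1)$ there are $c,C>0$ with the following property. Suppose $d_2\ge C$ and*
$$(1+\beta)n_\star\le n\le d_1d_2,\qquad m\ge\min\{d_2,\;Cn/d_1\}.\tag{2}$$
*With probability at least $1-Ce^{-cn}$ over the sensing matrices, the following hold for every $\sigma>0$ and $\delta\in(0,1)$.*

*(a) Let $W_0$ be a large initialization, fixed before the sensing matrices are drawn. Gradient descent with a sufficiently small constant step converges to an interpolator satisfying*
$$|\widehat M_{\rm GD}-M_\star|\ge c\Delta_0/\kappa .$$
*If the schedule is admissible and $\sum_k\eta_k^2$ is sufficiently small, label-noise SGD satisfies $\liminf_k|M_k-M_\star|\ge c\Delta_0/\kappa$ with probability at least $1-\delta$.*

*(b) Fix an admissible schedule with $\sum_k\eta_k^2=\infty$. For Lebesgue-almost every $W_0$, almost surely on the event that $(W_k)$ is bounded and $L(W_k)\to0$,*
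$$M_k\longrightarrow M_\star,$$
*and $W_kW_k^{\mathsf T}$ converges to a matrix of rank $r$.*

*(c) Let $W_0$ be drawn from any probability density, or let it be any fixed matrix of full row rank. There is $s>0$ such that every admissible schedule with $\sum_k\eta_k^2=\infty$ and $s_q\le s$ satisfies*
$$\mathbb P(M_k\to M_\star)\ge1-\delta .$$

*The probabilities in (a)–(c) are conditional on the sensing matrices.*

When $2n\le d_1d_2$, large initializations exist at every width allowed by (2). Take $U_0=0$ and give $V_0$ exactly $\lceil2n/d_1\rceil$ nonzero singular values, all equal and sufficiently large. Every nearby point is then large as well. Drawing $W_0$ from a density supported there gives (a) and (c) from a common initialization.

The next result shows that neither condition in (2) can be substantially weakened.

**Proposition 2 (The width and the sample size are sharp).**

*(i) If $m(d_1+d_2)<n$, then almost surely every interpolating $W$ has $M(W)=M_\star$. No algorithm can then converge to a wrong interpolator.*

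*(ii) Suppose $d_1\le n\le(1-\beta)n_\star$ and $m\ge d_2\ge C$. With probability at least $1-Ce^{-cn}$, there is a nonempty open set of initializations from which $\mathbb P(\inf_k|M_k-M_\star|>0)\to1$ as $s_q\to0$.*

## 3 WHY THE ITERATES CONVERGE TO THE TARGET

The iterates first follow gradient flow to the interpolation set $\Gamma=\{g=0\}$. They then decrease the sharpness until they approach its critical set. All wrong critical points are saddles, and the iterates do not converge to saddles. This section states these steps, and the appendices prove them.

### 3.1 GRADIENT FLOW FITS THE DATA BUT CAN MISS THE TARGET

For $\theta\in\mathbb R^n$, write
$$Z_\theta=n^{-1/2}\mathcal A^*\theta,\qquad\widehat\theta=\begin{pmatrix}0&Z_\theta\\Z_\theta^{\mathsf T}&0\end{pmatrix}.$$
The Jacobian $D_W$ of $g$ satisfies $D_W^*\theta=\widehat\theta W$, so $\nabla L(W)=\widehat{g(W)}W$. We call $W$ *regular* if $D_W$ is onto.

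**Proposition 3 (Gradient flow).** *Assume (2) and $d_2\ge C$.*

*(i) For almost every $\mathcal A$, the flow $\dot W=-\nabla L(W)$ converges to a point of $\Gamma$ from almost every $W_0$, and from every $W_0$ of full row rank.*

*(ii) For a fixed large $W_0$, with probability at least $1-Ce^{-cn}$, the flow converges to a regular point $W_\infty\in\Gamma$ with $|M(W_\infty)-M_\star|\ge c\Delta_0/\kappa$.*

### 3.2 EVERY WRONG CRITICAL POINT OF THE SHARPNESS IS A SADDLE

Put $S_L=\frac1n\sum_iA_iA_i^{\mathsf T}$ and $S_R=\frac1n\sum_iA_i^{\mathsf T}A_i$. With $e_i$ the standard basis of $\mathbb R^n$, define
$$S=\operatorname{diag}(S_L,S_R)=\sum_i\widehat e_i^{\,2},\qquad J(W)=\tfrac12\langle W,SW\rangle=\tfrac12\operatorname{tr}\nabla^2L(W).$$
Tildes denote whitened variables: $\widetilde U=S_L^{1/2}U$, $\widetilde V=S_R^{1/2}V$ and $\widetilde M=S_L^{1/2}MS_R^{1/2}$. One always has $J(W)\ge\|\widetilde M\|_*$. Equality holds if $W$ is *balanced*, meaning that $\widetilde U^{\mathsf T}\widetilde U=\widetilde V^{\mathsf T}\widetilde V$.

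**Proposition 4 (The weights do not move the threshold).** *Let $d_2\ge C$. If $n\ge(1+\beta)n_\star$, then with probability at least $1-Ce^{-cn}$ every $M$ with $\mathcal A(M)=y$ satisfies*
$$\|\widetilde M\|_*\ge\|\widetilde M_\star\|_*+\tfrac{\beta}{16}\sqrt r\,|\widetilde M-\widetilde M_\star|.\tag{3}$$
*If $d_1\le n\le(1-\beta)n_\star$, then with the same probability some such $M$ has $\|\widetilde M\|_*<\|\widetilde M_\star\|_*$.*

The set $\Gamma$ is singular in places, so we define its critical points through limits:
$$\omega(W)=\min_\theta|SW-\widehat\theta W|,\qquad\mathcal C=\{W\in\Gamma:\ \omega(W_j)\to0\text{ for some sequence }W_j\to W\}.$$
A regular point of $\mathcal C$ satisfies $SW=\widehat\lambda W$ for a unique $\lambda\in\mathbb R^n$. The Hessian of $J|_\Gamma$ at such a point is the form $\langle\Delta,(S-\widehat\lambda)\Delta\rangle$ on $\ker D_W$. The point is a *strict saddle* if this form takes a negative value. An *orbit* is a set $\{WO:O^{\mathsf T}O=I_m\}$, or equivalently a level set of $WW^{\mathsf T}$.

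**Proposition 5 (The critical set).** *If $8\le d_2\le d_1\le n\le d_1d_2$, then almost surely $\mathcal C$ is a finite union of orbits of balanced points. Under the hypotheses of Theorem 1, with probability at least $1-Ce^{-cn}$, every $W\in\mathcal C$ with $M(W)\ne M_\star$ is a regular strict saddle.*

### 3.3 SGD DECREASES THE SHARPNESS AND DOES NOT STOP AT A SADDLE

A limit theorem on finite time intervals cannot give exact convergence. Moreover, the balanced factorizations of $M_\star$ are singular. We therefore work with the iterates directly.

Fix $\ell_0>0$ smaller than every positive critical value of $L$. Call a compact set $\mathcal N\subset\{L<\ell_0\}$ *noncritical* if $\omega$ has a positive lower bound on a neighborhood of $\mathcal N$.

**Proposition 6 (Descent).** *For every noncritical $\mathcal N$ there are $b,c,C>0$, independent of the admissible schedule, with the following property. If $\eta_k\le c$, then outside an event $B_k$ of probability at most $\sum_{j\ge k}\eta_j^{2q}$,*
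$$J(W_{k'})\le J(W_k)+C\big(L(W_k)+\eta_k\big)^b-c\Big(|W_{k'}-W_k|+\sum_{j=k}^{k'-1}\eta_j^2\Big)\tag{4}$$
*for every $k'>k$ such that $W_k,\dots,W_{k'-1}\in\mathcal N$.*

The last term explains the condition $\sum_k\eta_k^2=\infty$: it prevents the iterates from stalling away from $\mathcal C$. The same condition gives saddles enough time to repel them.

**Proposition 7 (Saddles are avoided).** *Let $\mathcal O$ be an orbit of regular strict saddles, and fix an admissible schedule with $\sum_k\eta_k^2=\infty$. For almost every $W_0$, the event $\{\operatorname{dist}(W_k,\mathcal O)\to0\}$ has probability zero. For every $W_0$, its intersection with the event that all $W_k$ have full row rank has probability zero.*

The proof drives two nearby runs with the same noise. If they differ in an unstable direction, they are unlikely both to remain near $\mathcal O$. The states from which remaining is likely must then form a null set. No lower bound on the noise in the unstable direction is needed, and this is what allows narrow networks.

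## 4 DISCUSSION AND FUTURE WORK

With slowly decaying steps, label noise recovers a low-rank matrix from as few Gaussian samples as nuclear-norm minimization, using a constant number of parameters per sample. Small square-summable steps lose this benefit.

Several questions remain. We do not quantify the constant $s$ in Theorem 1(c), or the speed of convergence. Widths between $n/(d_1+d_2)$ and $Cn/d_1$ are not covered, and the experiments of McRae & Zhang (2026) suggest that spurious minima can occur at such intermediate widths. Finally, below $n_\star$ we prove failure from an open set of initializations, and we do not know whether it holds from almost every one.

## REFERENCES

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

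J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 2012.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

A. Damian, T. Ma, and J. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. *Information and Inference*, 2024.

K. Falconer. Differentiation of the limit mapping in a dynamical system. *Journal of the London Mathematical Society*, 1983.

K. Gatmiry, Z. Li, T. Ma, S. Reddi, S. Jegelka, and C.-Y. Chuang. What is the inductive bias of flatness regularization? A study of deep matrix factorization models. *NeurIPS*, 2023.

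Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

J. HaoChen, C. Wei, J. Lee, and T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. *COLT*, 2021.

J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 2019.

R.-C. Li. Relative perturbation bounds for the unitary polar factor. *BIT*, 1997.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

A. McRae and R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

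I. Panageas, G. Piliouras, and X. Wang. First-order methods almost always avoid saddle points: The case of vanishing step-sizes. *NeurIPS*, 2019.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

A. Stéphanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A THE DETERMINISTIC BRANCH: GRADIENT FLOW INTERPOLATES AT SMALL WIDTH

Throughout the appendices, $8\le d_2\le d_1\le n\le d_1d_2$. This is implied by the hypotheses of Theorem 1. Indeed, $\mathcal D$ contains a half-space of the tangent space to the rank-$r$ matrices, so $n_\star\ge r(d_1+d_2-r)-\frac12\ge d_1$.

In Appendices A–C, constants depend at most on $\beta$. The external results (E1)–(E5) are stated in Appendix F.3.

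### A.1 GENERIC PROPERTIES OF THE SENSING MAP

**Lemma 8.** *Almost surely $\mathcal A$ is onto, $S\succ0$, and the following hold.*

*(i) Let $N\in\{0,M_\star\}$. If $\mathcal A(M(W))=\mathcal A(N)$ and $M(W)\ne N$, then $W$ is regular.*

*(ii) If $\theta\ne0$ and $Z_\theta$ has rank $\rho$, then $(d_1-\rho)(d_2-\rho)<n$.*

*(iii) Let $P,Q$ be symmetric. If $PZ_\theta+Z_\theta Q=0$ for all $\theta$ in a subspace of dimension $n-2$, then $P=tI$ and $Q=-tI$ for some $t$.*

*Proof.* The first two claims say that Gaussian matrices have full rank.

(i) Let $M$ range over the matrices of a given rank other than $N$. The map $(\mathcal A,M)\mapsto\mathcal A(M-N)$ is a submersion. By parametric transversality, for almost every $\mathcal A$, the tangent space at each zero $M$ is mapped onto $\mathbb R^n$. For any factorization $M=UV^{\mathsf T}$, the matrices $\Delta_UV^{\mathsf T}+U\Delta_V^{\mathsf T}$ include this tangent space. This argument needs no restriction on the dimensions.

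(ii) For fixed $\theta$, the rank condition on $\mathcal A$ has codimension $(d_1-\rho)(d_2-\rho)$. The direction of $\theta$ contributes only $n-1$ parameters.

(iii) Let $t$ be an eigenvalue of $P$. Let $E=\ker(P-tI)$ and $F=\ker(Q+tI)$ have dimensions $e\ge1$ and $f$. The equation implies $Z_\theta F\subset E$ and $Z_\theta^{\mathsf T}E\subset F$. These are
$$\chi=f(d_1-e)+e(d_2-f)$$
independent linear conditions on $Z_\theta$.

Suppose $(e,f)\ne(d_1,d_2)$. Then $\chi\ge d_2\ge8$. Also $\chi\ge d_2\min(e,d_1-e)$ and $\chi\ge d_1\min(f,d_2-f)$. Hence the choice of $(E,F)$ involves
$$e(d_1-e)+f(d_2-f)\le d_1\chi/d_2+\chi\le d_1\chi/4$$
parameters, and the subspace of vectors $\theta$ involves $2(n-2)$ more. For each choice, $\mathcal A$ must satisfy $(n-2)\chi$ conditions. Since $(n-2)(\chi-2)\ge\frac9{16}d_1\chi>d_1\chi/4$, these maps $\mathcal A$ form a null set. ∎

### A.2 THE FLOW REACHES AN EXACT FIT

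*Proof of Proposition 3(i).*

*Step 1: the flow is bounded.* Along the flow, $|g|$ is nonincreasing and $U^{\mathsf T}U-V^{\mathsf T}V$ is constant. We claim that $\sigma_{\min}(D_W^*)\ge1$ at all points of the trajectory outside some ball.

Otherwise there are trajectory points $W_j$ violating this bound, with $|W_j|\to\infty$ and $W_j/|W_j|\to\bar W$. The limit satisfies $\bar U^{\mathsf T}\bar U=\bar V^{\mathsf T}\bar V$, so $M(\bar W)\ne0$. It also satisfies $\mathcal A(M(\bar W))=0$. Since $D_W$ is linear in $W$, the point $\bar W$ is not regular. This contradicts Lemma 8(i).

Outside the ball, $-\frac d{dt}|g|=|\nabla L|^2/|g|\ge|\dot W|$. The trajectory is therefore bounded, and it converges to a critical point by (E3).

If $W_0$ has full row rank, the conserved matrix $W^{\mathsf T}\operatorname{diag}(I,-I)W$ has rank $d_1+d_2$. The limit then has full row rank, and $\widehat gW=0$ forces $g=0$.

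*Step 2: critical points outside $\Gamma$ have negative curvature.* At such a point, $Z=Z_g$ has rank $\rho\ge1$ and $ZV=0$. The Hessian of $L$ is
$$|D_W\Delta|^2+2\langle Z,\Delta_U\Delta_V^{\mathsf T}\rangle .$$
The second term has $m\rho$ negative eigenvalues, and the first has rank at most $n$. This settles the case $m\rho>n$.

If $m\rho\le n$, we claim that $d_2-\rho<m$. This is clear when $m\ge d_2$. Otherwise $m\ge2n/d_1$, so $\rho\le d_1/2$, and Lemma 8(ii) gives $d_2-\rho<2n/d_1\le m$.

It follows that $Va=0$ for some unit vector $a$. Let $u,v$ be top singular vectors of $Z$. In the direction $(ua^{\mathsf T},-tva^{\mathsf T})$, the Hessian equals $O(t^2)-2t\|Z\|_{\rm op}$, which is negative for small $t>0$. By (E4), almost no trajectory converges to such a point. ∎

### A.3 A LARGE INITIALIZATION MISSES THE TARGET

*Proof of Proposition 3(ii).* This is a lazy-training argument (Chizat et al., 2019). Put $N=M_\star-M_0$, and let $\Pi$ project onto $N^\perp$. The map $\mathcal G_0^{1/2}$ has $2n$ singular values of size at least $\alpha$. The map $\Pi\mathcal G_0$ has $2n-1$ singular values of size at least $\alpha^2$. By (E1), with probability at least $1-Ce^{-cn}$, we have $|g(W_0)|\le2\Delta_0$ and, for all $\theta$,
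$$\|Z_\theta\|_{\rm op}\le4|\theta|,\qquad|\widehat\theta W_0|=|\mathcal G_0^{1/2}Z_\theta|\ge c\alpha|\theta|,$$
$$|\Pi\mathcal G_0Z_\theta|\ge c\alpha^2|\theta|,\qquad|\langle N,\mathcal G_0Z_\theta\rangle|\le2\kappa\alpha^2\Delta_0|\theta|.$$
By the second line, the angle between $N$ and the subspace $\mathcal S=\{\mathcal G_0Z_\theta\}$ is at least $c/\kappa$. Thus $\operatorname{dist}(N,\mathcal S)\ge c\Delta_0/\kappa$.

By the first line, $\sigma_{\min}(D_W^*)\ge c\alpha$ on a ball of radius $c\alpha$ around $W_0$. In this ball,
$$-\tfrac d{dt}|g|\ge c\alpha|\dot W|,\qquad-\tfrac d{dt}|g|\ge c\alpha^2|g|.$$
The path therefore has length at most $C\Delta_0/\alpha$, which is less than the radius when $C_0$ is large. It converges to a regular interpolator, and $\int_0^\infty|g|\,dt\le C\Delta_0/\alpha^2$.

Finally, $\dot M=-(UU^{\mathsf T}Z_g+Z_gVV^{\mathsf T})$ and $\|W_0\|_{\rm op}\le\sqrt\kappa\,\alpha$. Hence $|\dot M+\mathcal G_0Z_g|\le C\sqrt\kappa\,\Delta_0|g|$. Integration gives
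$$\operatorname{dist}\big(M(W_\infty)-M_0,\mathcal S\big)\le C\sqrt\kappa\,\Delta_0^2/\alpha^2\le C\Delta_0/(C_0\kappa).$$
For large $C_0$, the triangle inequality completes the proof. ∎

## B THE WEIGHTED NUCLEAR NORM HAS THE UNWEIGHTED THRESHOLD

*Proof of Proposition 4.* Let $M_\star=E\Sigma F^{\mathsf T}$ be a compact singular value decomposition. Put $\Omega=EF^{\mathsf T}$, and let $\mathcal T$ be the tangent space at $M_\star$ to the rank-$r$ matrices. The directional derivative of the nuclear norm at $M_\star$ is
$$h(H)=\langle\Omega,H\rangle+\min_{N\in\mathcal T}\|H-N\|_* .$$
We have $\mathcal D=\{h\le0\}$, $|\Omega|=\sqrt r$ and $h(H-t\Omega)=h(H)-tr$. Set $\epsilon=\beta/8$.

*Step 1: a margin on each side of the threshold.* If $|H|=1$ and $h(H)\le\epsilon\sqrt r$, then $H-\epsilon\Omega/\sqrt r$ lies in $\mathcal D$ and has norm at most $1+\epsilon$. The set of such $H$ thus has Gaussian width at most $(1+\epsilon)\sqrt{n_\star}$. For $n\ge(1+\beta)n_\star$, (E2) gives, with probability at least $1-Ce^{-cn}$,
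$$h(H)\ge\epsilon\sqrt r\,|H|\qquad\text{for all }H\in\ker\mathcal A.\tag{5}$$

Conversely, consider the convex cone $\mathcal D'=\{H:h(H)\le-\epsilon\sqrt r|H|\}\subset\mathcal D$. If $H\in\mathcal D$ and $|H|\le1$, then $H-2\epsilon\Omega/\sqrt r$ lies in $\mathcal D'$ and has norm at most $1+2\epsilon$. By (E2), $\mathcal D'$ has statistical dimension at least $(n_\star-1)/(1+2\epsilon)^2$. When $n\le(1-\beta)n_\star$, this exceeds $n+\beta n_\star/3$. Hence $\ker\mathcal A$ contains a nonzero element of $\mathcal D'$ with probability at least $1-Ce^{-cn}$.

*Step 2: the weights perturb $h$ only slightly.* The claims are invariant under rescaling the weights. In this proof we may therefore whiten by $B_1=(S_L/d_2)^{1/2}$ and $B_2=(S_R/d_1)^{1/2}$. Put $B=\operatorname{diag}(B_1,B_2)$, and fix a small $\rho=\rho(\beta)$. Since $n\ge d_1$ and $d_2\ge C$, (E1) gives, with probability at least $1-Ce^{-cn}$,
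$$\|B-I\|_{\rm op}\le\rho,\qquad\|B^{-1}-I\|_{\rm op}\le\rho.\tag{6}$$

Let $\widetilde\Omega$ be the polar factor of $\widetilde M_\star$. We compare it with $\Omega$ by a relative perturbation argument, as in R.-C. Li (1997). Let $X=\begin{pmatrix}0&M_\star\\M_\star^{\mathsf T}&0\end{pmatrix}$. For unit eigenpairs $(s,u)$ of $X$ and $(s',u')$ of $BXB$, we have $s'\langle u',B^{-1}u\rangle=s\langle u',Bu\rangle$. If $\operatorname{sgn}s\ne\operatorname{sgn}s'$, then $|s-s'|=|s|+|s'|$, so
$$|\langle u',u\rangle|\le\mathbf 1_{s\ne0}\,|\langle u',(B-I)u\rangle|+\mathbf 1_{s'\ne0}\,|\langle u',(B^{-1}-I)u\rangle|.$$
Both matrices have $2r$ nonzero eigenvalues. Summing over two orthonormal eigenbases gives
$$2|\widetilde\Omega-\Omega|^2=\sum(\operatorname{sgn}s-\operatorname{sgn}s')^2\langle u',u\rangle^2\le Cr\rho^2 .$$

The tangent space at $\widetilde M_\star$ is $B_1\mathcal TB_2$, so whitening changes the second term of $h$ by a factor $1+O(\rho)$. Let $\widetilde h(H)$ be the derivative of the nuclear norm at $\widetilde M_\star$ in the direction $\widetilde H$. We have shown that
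$$|\widetilde h(H)-h(H)|\le C\rho\big(\sqrt r\,|H|+|h(H)|\big).$$
For small $\rho$, (5) gives $\widetilde h(H)\ge\frac\epsilon2\sqrt r\,|\widetilde H|$ on $\ker\mathcal A$, and (3) follows by convexity. Likewise $\widetilde h<0$ on $\mathcal D'\setminus\{0\}$, which proves the second claim. ∎

## C THE WRONG CRITICAL POINTS FORM FINITELY MANY SADDLE ORBITS

This appendix proves Proposition 5.

### C.1 FINITENESS

Let $W\in\mathcal C$, and choose $W_j\to W$ and $\theta_j$ with $(S-\widehat\theta_j)W_j\to0$. Put $I_\pm=\operatorname{diag}(I,-I)$. The matrix $I_\pm\widehat\theta_j$ is antisymmetric. Taking the symmetric part of $W_j^{\mathsf T}I_\pm(S-\widehat\theta_j)W_j$ and passing to the limit shows that $W$ is balanced.

The balanced factorizations of a given matrix form a single orbit. If $M(W)\ne M_\star$, then $W$ is regular by Lemma 8(i). In that case $\omega$ is continuous near $W$, so $SW=\widehat\lambda W$ for some $\lambda$.

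Such pairs $(W,\lambda)$ are critical points of the polynomial
$$\mathcal L(\mathcal A;W,\lambda)=J(W)-\langle\lambda,g(W)\rangle ,$$
and $\mathcal L=J$ at these points. For each $\mathcal A$ there are finitely many critical values. It remains to show that, for almost every $\mathcal A$, each value comes from a single orbit.

The critical triples $(\mathcal A,W,\lambda)$ form a semialgebraic set. Partition it into finitely many smooth manifolds. By (E3) and Sard's theorem, almost every $\mathcal A$ has two properties:

- Near $\mathcal A$, the critical values are given by smooth functions $c_1<\dots<c_l$.
- $\mathcal A$ is a regular value of the projection from each manifold of the partition.

Every critical pair at $\mathcal A$ therefore extends to a smooth family of critical pairs for nearby sensing maps. Along this family, $\mathcal L$ equals one of the functions $c_j$. Differentiating, we obtain
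$$\nabla_{A_i}c_j=\partial_{A_i}\mathcal L=\tfrac1n\big(UU^{\mathsf T}A_i+A_iVV^{\mathsf T}\big)-\tfrac{\lambda_i}{\sqrt n}(M-M_\star).$$

Now take two critical pairs $(W,\lambda)$ and $(W',\lambda')$ with the same value $J$. With $P=UU^{\mathsf T}-U'U'^{\mathsf T}$ and $Q=VV^{\mathsf T}-V'V'^{\mathsf T}$, subtraction gives
$$PA_i+A_iQ=\sqrt n\,\big(\lambda_i(M-M_\star)-\lambda_i'(M'-M_\star)\big).\tag{7}$$
Thus $PZ_\theta+Z_\theta Q=0$ whenever $\theta\perp\lambda,\lambda'$. Lemma 8(iii) gives $P=tI$ and $Q=-tI$. By balance, $\operatorname{tr}(S_LUU^{\mathsf T})=J$ at both points, so $t=0$.

Also $n^{-1/2}\langle\lambda,y\rangle=\frac12\langle W,\widehat\lambda W\rangle=J>0$, and the same holds for $\lambda'$. Multiplying (7) by $y_i$ and summing gives $M=M'$. Hence $WW^{\mathsf T}=W'W'^{\mathsf T}$, as required.

### C.2 NEGATIVE CURVATURE

We will need to correct a descent direction so that it satisfies the $n$ constraints. The next lemma allows this except in three directions.

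**Lemma 9.** *Let $Cn/d_1\le p\le d_2$. With probability at least $1-Ce^{-cn}$, the following holds for every $F\in\mathbb R^{d_2\times p}$ with orthonormal columns. At most three of the $n$ singular values of $N\mapsto\mathcal A(NF^{\mathsf T})$ are smaller than $\sqrt{pd_1}/8$.*

*Proof.* For $\Theta=(\theta_1,\dots,\theta_4)\in\mathbb R^{n\times4}$, let
$$f(\Theta)=\min_F\Big(\sum_{l=1}^4|\mathcal A^*(\theta_l)F|^2\Big)^{1/2}.$$
If $\Theta$ has orthonormal columns, the matrices $\mathcal A^*(\theta_l)$ stack into a $4d_1\times d_2$ standard Gaussian matrix, of which $f$ is a $1$-Lipschitz function. By (E1),
$$\mathbb Ef\ge\sqrt p\,(2\sqrt{d_1}-\sqrt{d_2})\ge\sqrt{pd_1},\qquad\mathbb P\big(f<\tfrac12\sqrt{pd_1}\big)\le e^{-pd_1/8}.$$
On the event of the rank-$p$ bound in (E1), $f$ is $4\sqrt{pd_1}$-Lipschitz in $\Theta$. A union bound over a $\frac1{16}$-net of at most $65^{4n}$ points gives $f\ge\frac14\sqrt{pd_1}$ for all orthonormal $\Theta$. The squares of the four smallest singular values therefore sum to at least $pd_1/16$. ∎

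Work on the events of (3) and (6) and of the rank-two bound in (E1). If $m<d_2$, include also the event of Lemma 9 with $p=m-4$. Let $W\in\mathcal C$ have product $M\ne M_\star$ and multiplier $\lambda$.

*Step 1: the multiplier has a large singular value.* Let $\widetilde M=E\Sigma F^{\mathsf T}$ have rank $k$, with singular values in decreasing order. After a rotation, $\widetilde U=[E\Sigma^{1/2},0]$ and $\widetilde V=[F\Sigma^{1/2},0]$.

Put $Z=S_L^{-1/2}Z_\lambda S_R^{-1/2}$. Criticality says that $Z\widetilde V=\widetilde U$ and $Z^{\mathsf T}\widetilde U=\widetilde V$. Hence $Z=EF^{\mathsf T}+Z_\perp$, with $E^{\mathsf T}Z_\perp=0$ and $Z_\perp F=0$. Since $\mathcal A(M)=\mathcal A(M_\star)$,
$$\|\widetilde M\|_*=\langle Z,\widetilde M\rangle=\langle Z,\widetilde M_\star\rangle .$$
By (3), $z=\|Z_\perp\|_{\rm op}$ must exceed $1$. Write $Z=(EF^{\mathsf T}+Z_\perp/z)+(1-1/z)Z_\perp$. The first summand has operator norm $1$. The matrix $(I-EE^{\mathsf T})\widetilde M_\star(I-FF^{\mathsf T})$ has rank at most $r$ and Frobenius norm at most $|\widetilde M-\widetilde M_\star|$. Therefore
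$$\|\widetilde M\|_*\le\|\widetilde M_\star\|_*+(z-1)\sqrt r\,|\widetilde M-\widetilde M_\star| .$$
Comparison with (3) gives $z\ge1+\beta/16$.

*Step 2: a feasible direction of negative curvature.* In whitened coordinates, the Hessian form is
$$\mathcal Q(\Delta)=|\Delta|^2-2\langle Z,\Delta_U\Delta_V^{\mathsf T}\rangle,$$
and it has operator norm $1+z$. Let $u,v$ be top singular vectors of $Z_\perp$. For any unit $a\in\mathbb R^m$, the direction $\Delta_a=(ua^{\mathsf T},va^{\mathsf T})$ is an eigenvector of $\mathcal Q$ with eigenvalue $1-z$. To first order, it changes the whitened product by
$$\widetilde N_a=u(\widetilde Va)^{\mathsf T}+(\widetilde Ua)v^{\mathsf T}.$$
If $k<m$, choose $a\in\ker W$. Then $\widetilde N_a=0$, so $\Delta_a$ is tangent to $\Gamma$ and $W$ is a strict saddle.

Suppose $k=m$. Since $Z_\perp\ne0$, we have $m<d_2$, and so $m\ge Cn/d_1$. Let $F_1,\Sigma_1$ correspond to the first $m-4$ singular values, and let $s^2$ be the next one. Apply Lemma 9 to the row space $S_R^{-1/2}\operatorname{range}(F_1)$.

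Choose a unit vector $a$, supported on the last four coordinates, such that $\mathcal A(N_a)$ is orthogonal to the three exceptional singular directions. Here $N_a$ is the unwhitened version of $\widetilde N_a$. It has rank at most two, so $|\mathcal A(N_a)|\le C\sqrt n\,|N_a|$. Also $|\widetilde N_a|\le2s$. By Lemma 9 and (6), there is a matrix $N'$ with
$$\mathcal A(N'+N_a)=0,\qquad\widetilde N'=\widetilde N'F_1F_1^{\mathsf T},\qquad|\widetilde N'|\le Cs\sqrt{n/(md_1)} .$$

Define $\Delta'$ by $\Delta'_U=[\widetilde N'F_1\Sigma_1^{-1/2},0]$ and $\Delta'_V=0$. Then $\Delta_a+\Delta'$ is tangent to $\Gamma$, and $w:=|\Delta'|\le C\sqrt{n/(md_1)}$. Finally,
$$\mathcal Q(\Delta_a+\Delta')\le-(z-1)(2-2\sqrt2\,w)+(z+1)w^2 .$$
Since $(z-1)/(z+1)\ge\beta/33$, this is negative once the constant in (2) is large enough. This completes the proof of Proposition 5. ∎

## D LABEL NOISE DECREASES THE SHARPNESS NEAR SINGULAR POINTS TOO

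From now on the sensing instance is fixed. Constants may depend on it, on $\sigma$ and $q$, and on the compact set under consideration. They never depend on the schedule.

The update (1) can be written as
$$W_{k+1}=W_k-\eta_k\nabla L(W_k)+\eta_k\widehat\nu_kW_k,\qquad\nu_k=g-(ng_{i_k}-\sqrt n\,\xi_k)e_{i_k},\tag{8}$$
where $g=g(W_k)$. Given the past, $\nu_k$ is centered with covariance $\sigma^2I+O(|g|^2)$. It is bounded on compact sets. We also write $g(Y+u)=g(Y)+D_Yu+Q(u)$, where $Q$ is a quadratic map.

Fix a noncritical set $\mathcal N$. By (E3), there is $\gamma\in(0,1/32]$ such that
$$L\le C|\nabla L|^{1+16\gamma}\quad\text{on a neighborhood of }\mathcal N.\tag{9}$$

### D.1 ONE WINDOW OF NEARLY CONSTANT STEPS

Given $\eta>0$, put
$$R=\eta^{1/2-\gamma},\qquad\tau=\sigma^2\eta/2,\qquad L_\tau=L+\tau J .$$
The radius $R$ is slightly larger than the fluctuations of the iterates, which have size $\sqrt\eta$.

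**Lemma 10.** *There is $\epsilon\in(0,1/2)$ such that the following holds for small $\eta$. Let the steps be nonincreasing and lie in $[(1-\epsilon)\eta,\eta]$. Let $W_0\in\mathcal N$ and $|W_0-Y|\le R/2$. Then there are an integer $N$ and a point $Y_+$, determined by these data, such that $T=\sum_{j<N}\eta_j$ and $v=R/T$ satisfy*
$$v\ge c\eta,\qquad L(Y)\le Cv^{1+8\gamma},\qquad L_\tau(Y_+)\le L_\tau(Y)-\tfrac14vR,\qquad|Y_+-Y|\le3R.\tag{10}$$
*With probability at least $1-(\eta/2)^{2q}$, we have $|W_l-Y|\le3R$ for all $l\le N$, and $|W_N-Y_+|\le R/2$.*

*Proof.* Write $D=D_Y$, $H=D^*D$, $G=|g(Y)|$, $p=\nabla L_\tau(Y)$ and $\zeta_l=W_l-Y$. Define
$$P_{j,l}=\prod_{j\le i<l}(I-\eta_iH),\qquad P_l=P_{0,l},\qquad t_l=\sum_{j<l}\eta_j,\qquad\phi_l=\sum_{j<l}\eta_jP_j .$$
Diagonalizing $H$ and telescoping gives
$$\phi_l=\sum_{j<l}\eta_jP_{j+1,l},\qquad H\phi_l=I-P_l,\qquad t_lP_l\preceq\phi_l\preceq t_lI,\qquad\sum_{j<l}\eta_j|P_{j+1,l}D^*|^2\le n.\tag{11}$$

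*Step 1: the length of the window.* We have $|p|\ge\tau\omega(Y)>0$. Let $N$ be the first $l$ with $t_l\langle p,\phi_lp\rangle\ge R^2$. For small $\eta$ we have $N\ge2$, and each of the two factors at most doubles in one step. With $\phi=\phi_N$ and $P=P_N$, it follows that
$$R^2\le T\langle p,\phi p\rangle\le4R^2 .$$
By (11), $v\le|p|\le C$, $|Pp|\le2v$, and $|\phi_lp|\le2R$ for $l\le N$. The vector $Pp=p-H\phi p$ lies in $\tau SY+\operatorname{range}D^*$. Hence $2v\ge\tau\omega(Y)\ge c\eta$.

*Step 2: the residual is small.* Let $Y'=Y-\phi p$. Taylor expansion gives
$$|\nabla L(Y')|\le C(v+GR+R^2),\qquad L(Y)\le L(Y')+C(vR+GR^2+R^3).$$
Apply (9) at $Y'$, and absorb the terms containing $G$ by Young's inequality. This yields
$$G^2\le C\big(v^{1+16\gamma}+R^{2+32\gamma}+vR\big)\le Cv^{1+8\gamma},$$
where we used $R\le Cv^{1/2-\gamma}$ and $\gamma\le1/32$. Together with $v\ge c\eta$, this gives
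$$\eta T\le CR,\qquad TR\le C\eta^{-2\gamma},\qquad TR^2\le C\eta^{1/2-3\gamma},\qquad TG\le C\eta^{3\gamma}.\tag{12}$$

*Step 3: the new reference point.* Set $u=P\zeta_0-\phi p$ and $Y_+=Y+u$, so that $|u|\le3R$. Then
$$L_\tau(Y_+)-L_\tau(Y)=\langle p,u\rangle+\tfrac12|Du|^2+\langle g(Y)+Du,Q(u)\rangle+\tfrac12|Q(u)|^2+\tau J(u).$$
By (11), $H\preceq\phi^{-1}$ and $P\phi^{-1}P\preceq I/T$. The first two terms therefore sum to at most
$$\tfrac12\langle P\zeta_0,\phi^{-1}P\zeta_0\rangle-\tfrac12\langle p,\phi p\rangle\le-\tfrac38R^2/T .$$
The same inequalities give $|Du|\le CR/\sqrt T$. The remaining terms are thus $O\big(R^2(G+R/\sqrt T+R^2+\tau)\big)$, which is $o(R^2/T)$ by (12). This proves (10).

*Step 4: martingale terms.* Expanding (8) around $Y$, as long as $|\zeta_j|\le3R$,
$$\zeta_{j+1}=(I-\eta_jH)\zeta_j-\eta_j\Big(\nabla L(Y)+\widehat{D\zeta_j}\,\zeta_j+D^*Q(\zeta_j)+O(GR+R^3)\Big)+\eta_j\big(D^*\nu_j+\widehat\nu_j\zeta_j\big).\tag{13}$$
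Write $\mathbb E_j$ for expectation given the past. Consider the three sums
$$\sum_{j<l}\eta_jP_{j+1,l}D^*\nu_j,\qquad\sum_{j<l}\eta_jP_{j+1,l}\widehat\nu_j\zeta_j,\qquad\sum_{j<l}\big(\zeta_{j+1}^{\otimes2}-\mathbb E_j\zeta_{j+1}^{\otimes2}\big),$$
with their terms set to zero from the first $j$ such that $|\zeta_j|>3R$.

For fixed $l$, each is a sum of bounded martingale differences. The squared bounds add up to at most $C\eta$ for the first sum, by (11), and to at most $CR^2\eta T\le CR^3$ for the other two. Apply Azuma's inequality to each coordinate, with a union bound over $l\le N\le C\eta^{-2}$. Outside an event of probability $C\eta^{-2}e^{-c\eta^{-\gamma}}\le(\eta/2)^{2q}$, the first sum is at most $R\eta^{\gamma/2}$, and the other two are at most $R\eta^{1/4-\gamma}$.

We work outside this event. Fix $l\le N$, and assume inductively that $|\zeta_j|\le3R$ for $j<l$. Then $|\zeta_l|\le4R$.

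*Step 5: averaging without a spectral gap.* Define the symmetric operator
$$\mathcal E=\sum_{j<l}\eta_jX_j,\qquad X_j=\zeta_j^{\otimes2}-\tfrac12\sigma^2\eta_jI .$$
It satisfies $|\mathcal E|\le CTR^2$. The increment $\zeta_{j+1}-\zeta_j$ has conditional mean $-\eta_j(H\zeta_j+O(G+R^2))$ and conditional second moment $\eta_j^2(\sigma^2H+O(G+R))$. Consequently
$$\mathbb E_j\zeta_{j+1}^{\otimes2}-\zeta_j^{\otimes2}=-\eta_j(HX_j+X_jH)+O\big(\eta_jR(G+R^2)\big).$$
Summing over $j<l$ and using (12),
$$T\,|H\mathcal E+\mathcal EH|\le C\big(TR^2+TR\,(TG+TR^2)+TR\,\eta^{1/4-\gamma}\big)=o(1).$$
It follows that
$$2|\mathcal ED^*|^2=\langle\mathcal E,H\mathcal E+\mathcal EH\rangle=o(R^2).$$
Now $\widehat{D\zeta}\,\zeta=\sum_i\widehat e_i\,\zeta^{\otimes2}(D^*e_i)$ and $SY=\sum_i\widehat e_iD^*e_i$. Therefore
$$\Big|\sum_{j<l}\eta_j\big(\widehat{D\zeta_j}\,\zeta_j-\tau SY\big)\Big|\le C|\mathcal ED^*|+C\epsilon\tau T\le(o(1)+C\epsilon)R.\tag{14}$$
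The same bound holds for every shorter sum.

*Step 6: closing the induction.* In an eigenbasis of $H$, the weights $P_{j+1,l}$ lie in $[0,1]$ and are monotone in $j$. By Abel summation, inserting them in (14) costs only a constant factor.

By (11) and the Cauchy–Schwarz inequality, the terms $D^*Q(\zeta_j)$ in (13) contribute at most $CR^2\sqrt T=o(R)$. The remainder terms contribute at most $CT(GR+R^3)=o(R)$. Solving (13), we obtain
$$|\zeta_l-P_l\zeta_0+\phi_lp|\le(o(1)+C\epsilon)R\le R/2$$
for small $\epsilon$ and $\eta$. Thus $|\zeta_l|\le3R$, which closes the induction. The case $l=N$ gives $|W_N-Y_+|\le R/2$. ∎

### D.2 CHAINING THE WINDOWS

*Proof of Proposition 6.* Split the indices $j\ge k$ into consecutive epochs. An epoch whose first step is $\eta$ lasts as long as the steps are at least $(1-\epsilon)\eta$.

In each epoch, take the first iterate as reference point and apply Lemma 10 repeatedly, as long as the current window starts in $\mathcal N$. To define a window that overruns the epoch, continue the schedule by its last value. This does not change the iterates produced within the epoch. A window starting at index $j$ fails with conditional probability at most $\eta_j^{2q}$. Let $B_k$ be the event that some window fails.

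Put $b_0=8\gamma/(1+8\gamma)$, so that $L(Y)^{1-b_0}\le Cv$ by (10). For a large constant $\Lambda$, define
$$\psi(x)=\int_0^x\min\{1/\tau,\Lambda s^{b_0-1}\}\,ds,\qquad\Psi_\tau=J+\psi(L),\qquad\Psi=J+\Lambda L^{b_0}/b_0 .$$
Let $w=\psi'(L(Y))$. By concavity of $\psi$ and (10),
$$\Psi_\tau(Y_+)-\Psi_\tau(Y)\le-\tfrac14wvR+(1-w\tau)\,CR .$$
If $w=1/\tau$, the last term vanishes and $wv\ge c$. Otherwise $wv\ge\Lambda/C$. For large $\Lambda$, every complete window therefore decreases $\Psi_\tau$ by at least $cR$.

Moreover, $|\Psi(W)-\Psi_\tau(Y)|\le CR^{b_0}$ whenever $|W-Y|\le3R$. In each window, the displacement and the sum of squared steps are both at most $CR$. Let $k_0$ start an epoch, and let $k_1$ be no later than the start of the next one. If $W_{k_0},\dots,W_{k_1-1}\in\mathcal N$, we conclude that
$$\Psi(W_{k_1})\le\Psi(W_{k_0})+CR^{b_0}-c\Big(|W_{k_1}-W_{k_0}|+\sum_{j=k_0}^{k_1-1}\eta_j^2\Big).$$
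The first steps of successive epochs decrease geometrically. The errors $CR^{b_0}$ therefore sum to at most $C\eta_k^{b_0/4}$. Adding over epochs gives (4) with $b=b_0/4$. ∎

Since $(j+1)\eta_j^q\le s_q$, the exceptional events satisfy
$$\sum_k\mathbb P(B_k)\le\sum_j(j+1)\eta_j^{2q}\le s_q^2 .\tag{15}$$

## E LABEL-NOISE SGD DOES NOT CONVERGE TO A SADDLE OF THE SHARPNESS

### E.1 COORDINATES NEAR A REGULAR ORBIT

Near a compact set of regular points of $\Gamma$, let $\Phi$ be the endpoint map of gradient flow. By (E5), $(x,g)=(\Phi(W),g(W))\in\Gamma\times\mathbb R^n$ is a smooth coordinate system there. By Taylor's formula, a step of size $\eta$ takes the form
$$x_+=x+\eta\,\mathsf m+\eta^2\mathsf b,\qquad g_+=g-\eta Kg+\eta K\nu+\eta^2\mathsf c.\tag{16}$$
Here $K=D_WD_W^*\succeq cI$ and $\mathsf m=D\Phi(W)[\widehat\nu W]$. For each value of $(i,\xi)$, all coefficients are smooth in $(x,g,\eta)$.

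The term $\mathsf m$ is centered. It vanishes when $g=0$, because $\widehat\nu W$ is then normal to $\Gamma$. At $g=0$ and $\eta=0$, (E5) gives
$$\mathbb E\,\mathsf b=f(x):=-\tfrac{\sigma^2}2\operatorname{grad}_\Gamma J(x).$$

Let $\mathcal O$ be an orbit of regular strict saddles. For $x\in\mathcal O$, let $\mathcal H(x)$ be $-\sigma^2/2$ times the Hessian of $J|_\Gamma$, extended by zero on the normal space. Its spectrum is constant along $\mathcal O$. Let $\mu>0$ be its smallest positive eigenvalue, and let $P(x)$ project onto the sum of its positive eigenspaces. The tangent space of $\mathcal O$ lies in the kernel of $\mathcal H$, so $P$ annihilates it. Extend $\mathcal H$ and $P$ smoothly by nearest-point projection onto $\mathcal O$, and put $P^\perp=I-P$.

### E.2 TWO RUNS DRIVEN BY THE SAME NOISE SEPARATE

For two states with coordinates $(x,g)$ and $(x',g')$, write
$$\Delta=x'-x,\qquad h=g'-g,\qquad a=|P(x)\Delta| .$$

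**Lemma 11.** *Let $\epsilon>0$ be sufficiently small, and put $\mathcal U=\{W:\operatorname{dist}(W,\mathcal O)\le\epsilon^2\}$. For all large $k$, the following holds. Start two runs at time $k$ from states in $\mathcal U$ satisfying*
$$0<|\Delta|\le\epsilon,\qquad|P^\perp\Delta|\le a/2,\qquad|h|\le\epsilon^2a,\tag{17}$$
*and use the same indices and label perturbations in both. Then the probability that both runs stay in $\mathcal U$ forever is at most $1/4$.*

*Proof.* Constants in this proof do not depend on $\epsilon$. For a constant $\Lambda\ge1$ chosen below, set
$$u=|P^\perp\Delta|^2/a^2,\qquad z=|h|^2/a^2+\Lambda|g|^2 .$$
Stop at the first time when one of the runs leaves $\mathcal U$, or $|\Delta|>\epsilon$, or $u>1$, or $z>\epsilon^2$. The estimates below concern one step of size $\eta\le\epsilon$ before this time. Expectations are conditional on the past.

*Step 1: tangential differences.* Since $\mathsf m$ vanishes at $g=0$,
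$$|\mathsf m|\le C|g|,\qquad|\mathsf m'-\mathsf m|\le C(|h|+|g||\Delta|)\le Ca\sqrt z .$$
Similarly $|\mathsf b'-\mathsf b|\le Ca$, and
$$\mathbb E(\mathsf b'-\mathsf b)=f(x')-f(x)+O(\epsilon a)=\mathcal H\Delta+O(\epsilon a).$$
The projection $P(x)$ changes by a centered term of size $O(\eta|g|)$, plus a term of size $O(\eta^2)$. The latter has mean $O(\epsilon\eta^2)$, because $f$ vanishes on $\mathcal O$.

Consequently each of the vectors $X=P\Delta$ and $X=P^\perp\Delta$ changes by $\eta\mathsf M+\eta^2\mathsf B$, where
$$\mathbb E\mathsf M=0,\qquad|\mathsf M|\le Ca\sqrt z,\qquad|\mathsf B|\le Ca,\qquad\mathbb E\mathsf B=\mathcal HX+O(\epsilon a).$$
We have $\mathcal H\succeq\mu I$ on the range of $P$, and $\mathcal H\preceq0$ on its orthogonal complement. Expanding to second order gives, for small $\epsilon$,
$$\mathbb E\log a_+\ge\log a+\tfrac\mu2\eta^2,\qquad\mathbb Eu_+\le u+\eta^2(C\epsilon-2\mu u),\qquad|u_+-u|\le C(\eta\sqrt z+\eta^2).\tag{18}$$

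*Step 2: normal differences.* Put $\bar h=h/a$. Since $K'g'-Kg=K'h+O(a|g|)$, equation (16) and Step 1 give
$$\bar h_+=\bar h-\eta K'\bar h+\eta\mathsf N+O(\eta|g|+\eta^2),$$
where $\mathsf N$ is centered and bounded. Hence
$$\mathbb E|\bar h_+|^2\le(1-c\eta)|\bar h|^2+C\eta|g|^2+C\eta^2,\qquad\mathbb E|g_+|^2\le(1-c\eta)|g|^2+C\eta^2 .$$
These constants do not depend on $\Lambda$. Choosing $\Lambda$ large, we obtain
$$\mathbb Ez_+\le(1-c\eta)z+C\eta^2,\qquad|z_+-z|\le C(\eta\sqrt z+\eta^2).$$

*Step 3: the difference stays in the unstable cone.* By Taylor's formula and Young's inequality,
$$\mathbb Ez_+^q\le(1-c\eta)z^q+C\big(\eta^2z^{q-1}+\eta^4z^{q-2}+\eta^qz^{q/2}+\eta^{2q}\big)\le(1-c'\eta)z^q+C\eta^{q+1}.$$
Let $w=\max\{u-\frac12,0\}$. When $w>0$, the drift of $u$ in (18) is at most $-\mu\eta^2/2$. The same two tools give
$$\mathbb Ew_+^{q+1}\le w^{q+1}-c\eta^2w^q+C\eta^2w^{q-1}(z+\eta^2)+C\eta^{q+1}\le w^{q+1}+C\eta^2z^q+C\eta^{q+1}.$$
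For small $\eta$, the sum $\mathcal V=z^q+w^{q+1}$ therefore satisfies
$$\mathbb E\mathcal V_+\le\mathcal V+C\eta^{q+1}.$$
Initially $w=0$ and $z\le\epsilon^3$. Stopping with $u>1$ or $z>\epsilon^2$ requires $\mathcal V\ge\epsilon^{2q}$. By the maximal inequality for nonnegative supermartingales, this has probability at most
$$\epsilon^q+C\epsilon^{-2q}\sum_{j\ge k}\eta_j^{q+1},$$
which is at most $1/4$ for large $k$.

*Step 4: one run leaves.* Up to the stopping time, $\log a$ is bounded above. By (18), the sum of the $\eta_j^2$ before stopping has finite expectation. Since $\sum_j\eta_j^2=\infty$, the stopping time is almost surely finite.

Suppose that at this time $u\le1$, $z\le\epsilon^2$, and both runs lie in $\mathcal U$. Then $\epsilon<|\Delta|\le2\epsilon$, so $a\ge\epsilon/\sqrt2$. On the other hand, $x$ and $x'$ lie within $C\epsilon^2$ of the compact manifold $\mathcal O$, whose tangent spaces are annihilated by $P$. This gives $a\le C\epsilon^2$, a contradiction. With probability at least $3/4$, one run therefore leaves $\mathcal U$. ∎

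### E.3 FROM TWO RUNS TO ONE

*Proof of Proposition 7.* Let $p_k(W)$ be the probability that a run started from $W$ at time $k$ stays in $\mathcal U$ forever. Apply Lévy's zero–one law to the events $\{W_j\in\mathcal U\text{ for all }j\ge k_0\}$. It gives
$$p_k(W_k)\to1\quad\text{almost surely on }\{\operatorname{dist}(W_k,\mathcal O)\to0\}.\tag{19}$$

*Almost every initialization.* Let $E_k=\{p_k>2/3\}$. Two runs started in $E_k$ both stay in $\mathcal U$ with probability greater than $1/3$. By Lemma 11, for large $k$ no pair of points of $E_k$ satisfies (17). For fixed $W$, the points $W'$ satisfying (17) occupy a fraction of every small ball around $W$ that is bounded below. Hence $E_k$ contains no Lebesgue density point of itself, and it is a null set.

Next, preimages of null sets under an SGD step are null. The step is a polynomial map, so it suffices to find one point where its Jacobian is invertible. Put $\mathsf A=\sqrt n\,\widehat e_i$, and choose $W$ with $\rho=\frac12\langle W,\mathsf AW\rangle\ne0$. The Jacobian at $tW$ is
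$$\Delta\mapsto\Delta+\eta(y_i+\xi)\mathsf A\Delta-\eta t^2\big(\rho\,\mathsf A\Delta+\langle\mathsf AW,\Delta\rangle\mathsf AW\big).$$
It is the identity on $\ker\mathsf A$ and preserves the range of $\mathsf A$. If the last bracket vanishes, pairing it with $W$ gives $3\rho\langle\mathsf AW,\Delta\rangle=0$, and then $\mathsf A\Delta=0$. The bracket is thus invertible on the range of $\mathsf A$, and the Jacobian is invertible for large $t$.

There are finitely many noise sequences of each length. For almost every $W_0$, it follows that $W_k\notin E_k$ for all large $k$, whatever the noise. Together with (19), this proves the first claim.

*Full row rank.* Append a zero column to the factors. The iterates become $[W_k,0]$, and we apply Lemma 11 at width $m+1$, to the orbit generated by the points $[\bar W,0]$ with $\bar W\in\mathcal O$.

Since $\bar W$ is a strict saddle, $\widehat\lambda-S$ has a unit eigenvector $v$ with a positive eigenvalue. The direction $[0,v]$ is tangent to $\Gamma$ at $[\bar W,0]$. It is an eigenvector of $\mathcal H$ with a positive eigenvalue, so the enlarged orbit again consists of regular strict saddles.

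Let $W$ have full row rank and lie within $\epsilon^2$ of $\mathcal O$. Solve $Ww=v$, and define the rotations
$$O_t=\exp\left(t\begin{pmatrix}0&w\\-w^{\mathsf T}&0\end{pmatrix}\right),\qquad\text{so that}\qquad[W,0]\,O_t=[W,0]+t[0,v]+O(t^2).$$
The states $[W,0]$ and $[W,0]O_t$ have $h=0$. At $[W,0]$, the operators $D\Phi$ and $P$ are within $C\epsilon^2$ of their values at the nearby point $[\bar W,0]$. The pair therefore satisfies (17) for small $t$.

However, the two runs differ by the fixed rotation $O_t$ at all times. One stays in $\mathcal U$ exactly when the other does. Lemma 11 gives $p_k([W,0])\le1/4$ for all large $k$, uniformly in $W$. By (19), the second claim follows. ∎

## F ASSEMBLING THE PROOFS

### F.1 SMALL STEPS KEEP THE ITERATES BOUNDED

Call an interval $[c_1,c_2]$ with $c_1<c_2$ a *barrier* if it does not meet the finite set $J(\mathcal C)$. The sublevel sets of $J$ are compact. For a barrier, the slab $\{c_1\le J\le c_2,\ L\le\ell_1\}$ is therefore noncritical when $\ell_1$ is small.

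**Lemma 12.** *For every barrier $[c_1,c_2]$ there is $\ell>0$ with the following property. If $J(W_0)<c_1$ and $L(W_0)<\ell$, then*
$$\mathbb P\Big(\sup_kJ(W_k)\le c_2\ \text{ and }\ L(W_k)\to0\Big)\to1\qquad\text{as }s_q\to0,$$
*uniformly over such $W_0$ and over admissible schedules.*

*Proof.* Take the constants of Proposition 6 for the slab. Choose $\ell\le\ell_1/2$ with $C(3\ell)^b<(c_2-c_1)/2$. Stop at the first exit from $\mathcal K=\{J\le c_2,\ L\le2\ell\}$.

Fix $\ell'\in(0,\ell]$, and let $w_k=\max\{L(W_k)-\ell',0\}$. On $\mathcal K\cap\{L\ge\ell'\}$, the gradient $\nabla L$ is bounded away from zero. Before exit, Taylor's formula and Young's inequality give
$$\mathbb E_kw_{k+1}^{q+1}\le w_k^{q+1}-c\eta_kw_k^q+C\eta_k^2w_k^{q-1}+C\eta_k^{q+1}\le w_k^{q+1}-c'\eta_kw_k^q+C'\eta_k^{q+1}.\tag{20}$$
With $\ell'=\ell$, the maximal inequality shows that an exit with $L>2\ell$ has probability $O(s_q)$.

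An exit with $J>c_2$ requires a crossing of the slab that starts at a point with $J\le c_1+O(\eta_0)$ and $L\le2\ell$. For small $\eta_0$, this contradicts (4) outside $\bigcup_kB_k$. By (15), this union has probability at most $s_q^2$.

If no exit occurs, (20) and supermartingale convergence show that $w_k$ converges and that $\sum_k\eta_kw_k^q<\infty$. Since $\sum_k\eta_k=\infty$, the limit is zero. Letting $\ell'\to0$ along a sequence gives $L(W_k)\to0$. ∎

We also use the usual finite-time approximation. Fix $t$, and run SGD until the steps first sum to at least $t$. On a compact neighborhood of the gradient-flow path, the martingale part of (8) has variance $O(\eta_0)$. By the inequalities of Doob and Gronwall, the iterates converge to that path uniformly in probability as $\eta_0\to0$. The same approximation holds for gradient descent.

### F.2 PROOFS OF THEOREM 1 AND PROPOSITION 2

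For Theorem 1, work on the events of Lemma 8 and Propositions 3–5. Their intersection has probability at least $1-Ce^{-cn}$.

*Part (a).* Let $W_\infty$ be the regular endpoint from Proposition 3(ii). By finite-time approximation, both algorithms enter any prescribed neighborhood of $W_\infty$, with probability tending to one for SGD. It suffices to show that they then stay near $W_\infty$.

Near $W_\infty$ we have $|\nabla L|\ge c|g|$. A small gradient step decreases $L$ by at least $\frac\eta2|\nabla L|^2$, so
$$|g(W_k)|-|g(W_{k+1})|\ge c\,|W_{k+1}-W_k| .$$
The remaining path of gradient descent is therefore arbitrarily short, and it converges to an interpolator.

For SGD, use the coordinates (16). The coordinate $x$ moves by a martingale of variance $O(\sum_j\eta_j^2)$ and a remainder of size $O(\sum_j\eta_j^2)$. While the run remains in the chart, $|g(W_k)|^2+C\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale. The maximal inequalities keep the run as close to $W_\infty$ as desired, with probability at least $1-\delta$.

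*Part (b).* Consider the countable family of noncritical sets that are slabs or closed balls with rational parameters. By (15) and the Borel–Cantelli lemma, almost surely (4) holds for each of them for all large $k$. Suppose also that $(W_k)$ is bounded and $L(W_k)\to0$. Then $|W_{k+1}-W_k|\to0$.

First, $J(W_k)$ converges. Otherwise it would cross some rational barrier upward infinitely often. This contradicts (4), whose error term tends to zero.

Second, every limit point $\bar W$ lies in $\mathcal C$. If not, $\bar W$ is interior to a noncritical ball of the family. Take a large $k$ with $W_k$ close to $\bar W$. Since $J\ge0$ and $\sum_j\eta_j^2=\infty$, inequality (4) forces the run to leave the ball. The displacement term in (4) then makes $J$ drop by a fixed positive amount. This happens for arbitrarily large $k$, which contradicts the convergence of $J(W_k)$.

The set of limit points is connected, because the increments tend to zero. By Proposition 5, it lies in one of finitely many orbits. Proposition 7 excludes every orbit whose product differs from $M_\star$. The remaining orbit consists of the balanced factorizations of $M_\star$. On it, $WW^{\mathsf T}$ is a fixed matrix of rank $r$.

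*Part (c).* Suppose that gradient flow from $W_0$ converges to a point of $\Gamma$. By Proposition 3(i), this covers almost every $W_0$ and every $W_0$ of full row rank. Choose a barrier lying above the supremum of $J$ along the flow. By finite-time approximation and Lemma 12, with probability tending to one as $s_q\to0$, the iterates stay in a fixed compact set and $L(W_k)\to0$.

If $W_0$ has a density, dominated convergence and part (b) give the claim.

If $W_0$ has full row rank, note that each step multiplies $W_k$ on the left by a matrix $I+O(\eta_0)$. On the event above, all iterates therefore have full row rank once $\eta_0$ is small. The proof of (b) applies, using the second claim of Proposition 7. This completes the proof of Theorem 1. ∎

*Proof of Proposition 2.* (i) With fewer than $n$ parameters, no point is regular. The claim follows from Lemma 8(i).

(ii) Proposition 4 provides an interpolator $M$ with $\|\widetilde M\|_*<\|\widetilde M_\star\|_*$. It has a balanced factorization of width $m\ge d_2$. Choose a barrier $[c_1,c_2]$ strictly between these two norms. The open set $\{J<c_1,\ L<\ell\}$ of Lemma 12 is then nonempty. From it, with probability tending to one, $\|\widetilde M_k\|_*\le J(W_k)\le c_2<\|\widetilde M_\star\|_*$ for all $k$. ∎

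### F.3 EXTERNAL RESULTS

Besides Sard's theorem, parametric transversality and textbook martingale theory, the proofs use the following results.

**(E1) Gaussian matrices** (Vershynin, 2018). Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Then $\mathbb E\sigma_{\min}(G)\ge\sqrt a-\sqrt b$ and $\mathbb E\sigma_{\max}(G)\le\sqrt a+\sqrt b$. A $1$-Lipschitz function of $G$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Combined with the Gaussian Chevet inequality, this gives the following bound. For each $s$, with probability at least $1-e^{-n/2}$,
$$|\mathcal A(N)|\le2(\sqrt n+\sqrt{sd_1})\,|N|\qquad\text{whenever }\operatorname{rank}N\le s.$$

**(E2) Random kernels** (Gordon, 1988; Amelunxen et al., 2014). Let $w(\mathcal X)=\mathbb E\sup_{H\in\mathcal X}\langle G,H\rangle$ denote Gaussian width. A closed subset $\mathcal X$ of the unit sphere with $w(\mathcal X)\le\sqrt{n-1}-t$ meets $\ker\mathcal A$ with probability at most $e^{-t^2/2}$.

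Let $\mathcal K$ be a closed convex cone of statistical dimension $\mathfrak d$. Its intersection with the unit ball has squared width in $[\mathfrak d-1,\mathfrak d]$. If $\mathfrak d\ge n+t$, then $\mathcal K\cap\ker\mathcal A=\{0\}$ with probability at most $4\exp\big(-t^2/(8(\mathfrak d+t))\big)$.

**(E3) Semialgebraic geometry** (Bochnak et al., 1998; Łojasiewicz, 1984). A polynomial has finitely many critical values. A semialgebraic set is a finite union of smooth manifolds. A semialgebraic subset of $\mathbb R^N\times\mathbb R$ with finite fibers is, outside a null subset of $\mathbb R^N$, locally a disjoint union of graphs of smooth functions.

Near each zero of a nonnegative polynomial $L$, one has $L\le C|\nabla L|^{1+b}$ for some $b,C>0$. Every bounded gradient-flow trajectory of a polynomial converges to a critical point.

**(E4) Stable manifolds** (Lee et al., 2019, applied to the time-one map). Consider a smooth gradient flow defined for all positive times. The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue-null set.

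**(E5) The endpoint map** (Falconer, 1983; Li et al., 2022, Lemma 4.3 and the computation behind Corollary 5.2). Let $L$ be smooth. Let $\Gamma$ be a manifold of minima along which the Hessian is positive definite in the normal directions. Near any compact subset of $\Gamma$, the endpoint map $\Phi$ of gradient flow is smooth and satisfies $D\Phi[\nabla L]=0$. On $\Gamma$, $D\Phi$ is the orthogonal projection onto the tangent space, and
$$D^2\Phi[\nabla^2L]=-\tfrac12\operatorname{grad}_\Gamma\operatorname{tr}\nabla^2L .$$
These hypotheses hold at regular interpolators, where $\nabla^2L=D_W^*D_W$.
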